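# Optimal coupling rates in the functional central limit theorem for stick-breaking priors on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Zhang proved that many stick-breaking priors, once centered and scaled, converge to a Brownian bridge. For an arbitrary family of stick-breaking priors with a nonatomic base measure on the real line, we find all the rates at which the process and the bridge can be coupled, in probability and in the uniform distance. The answer depends on an exponential norm of the weights and on the square of the relative fluctuation of their $\ell^2$ norm. If the probability $\sigma^2$ of a tie tends to zero, no prior and no coupling can do better than $\sigma\log(1/\sigma)$. For iid stick-breaking weights we give a necessary and sufficient condition on their common law, and we show that every rate between this bound and $o(1)$ occurs under the hypotheses of Hu and Zhang. The main tool is a Komlós–Major–Tusnády inequality for the uniform empirical process with arbitrary nonnegative summable weights, together with a lower bound that matches it for each weight sequence up to absolute constants.

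## 1. Introduction

The Dirichlet process of Ferguson (1973) can be built by breaking a stick at iid $\mathrm{Beta}(1,a)$ proportions (Sethuraman, 1994). Other laws for the proportions give a large family of nonparametric priors. It contains the two-parameter Poisson–Dirichlet process (Pitman and Yor, 1997), several normalized random measures (Lijoi, Mena and Prünster, 2005a, 2005b, 2007) and the priors with general iid proportions (Hjort, 2000). Exchangeable and Markov proportions have been studied more recently (Gil-Leyva and Mena, 2020; Gil-Leyva et al., 2026).

When the proportions become small, the random measure approaches its base measure. Al Labadi and Zarepour (2013) obtained a Brownian bridge limit for the fluctuations of the normalized inverse Gaussian process. Hu and Zhang (2020) obtained it for five classical priors, and for iid proportions under two moment conditions. Related limits for posteriors appear in James (2008) and Franssen and van der Vaart (2021). These are theorems on weak convergence, and they do not measure the distance to the bridge.

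Given its weights, a stick-breaking process on the line is a weighted empirical process. For $n$ equal weights, Komlós, Major and Tusnády (1975) constructed a coupling with error of order $\log n/\sqrt n$. The same rate is known for bootstrap processes with iid multipliers having exponential moments (Horváth, Kokoszka and Steinebach, 2000; Alvarez-Andrade and Bouzebda, 2013). For sums of independent variables one has the theorems of Komlós, Major and Tusnády (1975, 1976) and Sakhanenko (1985). A general stick-breaking process has neither iid multipliers nor independent increments. We do not know of an earlier result that gives the order of the best coupling for every sequence of weights.

This paper determines how far the functional central limit theorem of Hu and Zhang can be sharpened on the line. Write $s^2=\sum_iw_i^2$ and $\sigma^2=\mathbb Es^2$, and define $\rho>0$ by
$$\sum_i (w_i/s)^2\exp\big(w_i/(s\rho)\big)=2 .$$
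The results are as follows.

1. (Fixed weights.) The smallest expected uniform distance between the standardized process and a Brownian bridge lies between two absolute multiples of $\rho\log(e+1/\rho)$ (Theorem 4.1).

2. (Arbitrary random weights.) For $r_a\to0$, a coupling with error $O_{\mathbb P}(r_a)$ exists if and only if
$$\rho\log(e+1/\rho)+(s/\sigma-1)^2=O_{\mathbb P}(r_a)$$
(Theorem 4.2). If $\sigma\to0$, every coupling has error at least $c\,\sigma\log(1/\sigma)$ with probability tending to one (Theorem 4.3).

3. (Iid proportions.) The criterion becomes a pair of conditions on the law of one proportion (Theorem 4.6). The moment ratio used by Hu and Zhang yields a rate, with an exponent that cannot be improved. Under their hypotheses, and with $\sigma^2\asymp1/a$, the best rate can be anything from $\log a/\sqrt a$ to $o(1)$ (Corollaries 4.8 and 4.10).

The upper bound follows the dyadic scheme of Komlós, Major and Tusnády, in the form used by Bretagnolle and Massart (1989). The lower bound uses long increments, an idea of Bártfai (1966) and Erdős and Rényi (1970). The quantity $\rho$ is an analogue of the exponential parameter in Sakhanenko's theorem. Two further ingredients deal with unequal weights. The first is a quantile inequality in which a fourth moment takes the place of the largest weight. The second is a rule that withdraws large weights from the dyadic scheme on the intervals where too many of them fall.

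Section 2 fixes the notation. Section 3 states four coupling results. Section 4 contains the main theorems and their applications, and Section 5 comments on their scope. The longer proofs are collected in the appendix, Section 6.

## 2. Preliminary notations

### 2.1 Definitions

Throughout, $H$ is a nonatomic probability measure on $\mathbb R$.

**Definition 2.1.** A *stick-breaking process* with base measure $H$ is a random probability measure
$$P=\sum_{i\ge1}w_i\delta_{\theta_i},\qquad w_i=v_iR_{i-1},\qquad R_i=\prod_{j\le i}(1-v_j).$$
Here the $\theta_i$ are iid with law $H$, the *stick-breaking weights* $v_i\in[0,1]$ are independent of $(\theta_i)$, and $\sum_iw_i=1$ almost surely. If the $v_i$ are iid with law $g$ on $(0,1)$, we write $P\sim\mathrm{DPG}(g,H)$.

Every random probability vector $(w_i)$ has this form. We consider a family $(P_a)_{a>0}$ and let $a\to\infty$. The process studied by Hu and Zhang is
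$$Q_a(x)=\frac{P_a(-\infty,x]-H(-\infty,x]}{\sigma_a},\qquad \sigma_a^2=\mathbb E\sum_iw_i^2 .$$
The number $\sigma_a^2$ is the probability that two observations from $P_a$ coincide.

A *bridge* will mean a standard Brownian bridge $B$ on $[0,1]$ with continuous paths. For a coupling of $P_a$ and $B$, put
$$\Delta_a=\sup_{x\in\mathbb R}\big|Q_a(x)-B(H(-\infty,x])\big| .$$
After enlarging the probability space, we may assume that it also carries $(w_i)$ and $(\theta_i)$. The notation $Y_a=O_{\mathbb P}(r_a)$ means that $\lim_{K\to\infty}\limsup_{a\to\infty}\mathbb P(|Y_a|>Kr_a)=0$.

**Definition 2.2.** A *rate* is a deterministic family $r_a>0$ with $r_a\to0$. It is *attainable* if there are couplings for which $\Delta_a=O_{\mathbb P}(r_a)$. It is the *best rate* if it is attainable and $r_a=O(r_a')$ for every attainable rate $r_a'$.

### 2.2 Notations

A *weight sequence* is a nonnegative summable sequence $w$ that is not identically zero. With $U_i$ iid uniform on $(0,1)$, put
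$$X_w(t)=\sum_iw_i\big(\mathbf 1\{U_i\le t\}-t\big),\qquad 0\le t\le1 .$$
We write $\|\cdot\|$ for the supremum norm on $[0,1]$. Taking $U_i=H(-\infty,\theta_i]$ gives $\Delta_a=\|X_w/\sigma_a-B\|$ almost surely.

Define the positive numbers $s=s(w)$, $\tau=\tau(w)$ and $\rho=\rho(w)$ by
$$s^2=\sum_iw_i^2,\qquad \sum_iw_i^2\big(e^{w_i/\tau}-1\big)=s^2,\qquad \rho=\tau/s .$$
Multiplying $w$ by a constant leaves $\rho$ unchanged. Put
$$\ell(x)=x\log(e+1/x).$$
This function is increasing, and $\ell(x/2)\ge\ell(x)/2$. For the random weights of $P_a$ we write $\rho_a=\rho(w)$ and $\lambda_a=s(w)/\sigma_a$.

We shall use three elementary facts. With $w_{\max}=\max_iw_i$, the definition gives
$$\tau\le w_{\max}/\log2 .\tag{2.1}$$
By convexity,
$$e^{x/K}-1\le(e^x-1)/K\qquad(x\ge0,\ K\ge1).\tag{2.2}$$
If $\sum_iw_i=1$, the Cauchy–Schwarz inequality gives $s^4\le\sum_iw_i^3\le\tau s^2$, so that
$$\rho\ge s .\tag{2.3}$$

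The dyadic intervals of level $j\ge0$ are $I=(l2^{-j},(l+1)2^{-j}]$, $0\le l<2^j$. The increment of a function $f$ over $I$ is denoted by $f(I)$. Let $\Lambda_I$ be the tent function of height one over $I$. If the $Z_I$ are iid standard normal, then Lévy's series
$$B=\tfrac12\sum_I|I|^{1/2}Z_I\Lambda_I\tag{2.4}$$
is a bridge. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in the propositions and theorems. In the corollaries they may depend on the family of priors and on fixed exponents, but not on $a$ or $K$.

## 3. Coupling results

The weights in this section are deterministic. We begin with an inequality of Tusnády type for weighted sums of signs.

**Proposition 3.1.** *Let $b$ be a weight sequence, $V=\sum_ib_i^2$ and $\kappa^2=\sum_ib_i^4/V$. Let $S=\sum_ib_i\varepsilon_i$, with iid symmetric signs $\varepsilon_i$, and let $F$ be its distribution function. For an independent uniform variable $\zeta$, define*
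$$Z=\Phi^{-1}\big(F(S-)+\zeta\,(F(S)-F(S-))\big).$$
*Then $Z$ is standard normal and, almost surely,*
$$|S|\le\sqrt V\,(|Z|+3),\qquad |S-\sqrt VZ|\le C\kappa\,(1+Z^2).$$

The next result extends the Komlós–Major–Tusnády inequality to arbitrary weights.

**Proposition 3.2.** *For every weight sequence $w$ there is a coupling of $X_w$ with a bridge $B$ such that*
$$\mathbb P\big(\|X_w/s-B\|>C(\ell(\rho)+\rho x)\big)\le e^{-x},\qquad x\ge0 .$$
*The bridge is a jointly measurable function of $w$, $(U_i)$ and an independent sequence of uniform variables.*

The lower bound is stated as a distance to a fixed set of paths, so that it applies to all couplings. Let $\mathcal K_L$ be the set of continuous functions $f$ such that $|f(I)|\le4\sqrt{j2^{-j}}$ for all dyadic intervals $I$ of every level $j\ge L$. A Gaussian tail bound gives
$$\mathbb P\big(uB\in\mathcal K_L\text{ for all }u\in[0,2]\big)\ge1-\sum_{j\ge L}2^{j+1}e^{-2j},\tag{3.1}$$
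and the right side tends to one as $L\to\infty$.

**Proposition 3.3.** *Let $w$ be a weight sequence.*

*(i) Almost surely, $\|X_w/s-f\|\ge w_{\max}/(2s)\ge\rho/3$ for every continuous $f$.*

*(ii) There is an absolute constant $c_1>0$ with the following property. For every $L$ and $\epsilon>0$ there is $\rho_0=\rho_0(L,\epsilon)>0$ such that $\rho\le\rho_0$ implies*
$$\mathbb P\Big(\inf_{f\in\mathcal K_L}\|X_w/s-f\|\ge c_1\ell(\rho)\Big)\ge1-\epsilon .$$

The last result shows that an error in the scale of a bridge costs only its square, once an event of small probability is disregarded.

**Proposition 3.4.** *For $\lambda\in[1/2,2]$ and $\epsilon\in(0,1)$ there is a coupling of two bridges $B,B'$ such that*
$$\mathbb P\big(\|\lambda B-B'\|>C(\lambda-1)^2/\epsilon\big)\le\epsilon .$$

## 4. Main results

### 4.1 Arbitrary stick-breaking weights

**Theorem 4.1.** *For every deterministic weight sequence $w$,*
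$$c\,\ell(\rho)\le\inf\mathbb E\|X_w/s-B\|\le C\,\ell(\rho),$$
*where the infimum is over all couplings of $X_w$ with a bridge $B$.*

*Proof.* Integrating Proposition 3.2 gives the upper bound. For the lower bound, choose $L$ with $\mathbb P(B\in\mathcal K_L)\ge3/4$ and let $\rho_0=\rho_0(L,1/4)$. If $\rho\le\rho_0$, then under any coupling the distance is at least $c_1\ell(\rho)$ with probability at least $1/2$. If $\rho>\rho_0$, it is almost surely at least $\rho/3\ge c\,\ell(\rho)$. ∎

The largest weight does not determine this order. Suppose that $s=1$, that $k$ weights equal a small number $x$, and that the other weights tend uniformly to zero. Then $\rho\to x/\log(1+1/(kx^2))$. The distance is of order $x$ for $k\le1/x$ and of order $x\log(1/x)$ for $k\asymp x^{-2}$. For $k\asymp x^{-2}/\log(1/x)$ it is of order $x\log(1/x)/\log\log(1/x)$.

In the next two theorems nothing is assumed about the joint law of the $v_i$.

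**Theorem 4.2.** *Let $(P_a)$ be any family of stick-breaking processes with base measure $H$. A rate $r_a$ is attainable if and only if*
$$\ell(\rho_a)=O_{\mathbb P}(r_a)\qquad\text{and}\qquad(\lambda_a-1)^2=O_{\mathbb P}(r_a).\tag{4.1}$$

**Theorem 4.3.** *Let $(P_a)$ be any family of stick-breaking processes with base measure $H$ and with $\sigma_a\to0$. For every choice of couplings,*
$$\mathbb P\big(\Delta_a\ge c\,\sigma_a\log(1/\sigma_a)\big)\to1 .$$

The five classical priors considered by Hu and Zhang attain this bound. They are built from subordinators, so their rate can also be derived from the classical theory of partial sums. We include them to show how (4.1) is checked.

**Corollary 4.4.** *Let $P_a$ be the Dirichlet, two-parameter Poisson–Dirichlet, normalized inverse Gaussian, normalized generalized gamma or generalized Dirichlet process. Let $a$ be its concentration parameter, and keep the other parameters fixed. Then the best rate is $\log a/\sqrt a$.*

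*Proof.* Up to their order, the weights are $J_i/T$, where $T=\sum_iJ_i$ and the $J_i$ are described as follows.

In four of the cases, $(J_i)$ is a Poisson process with intensity $a\pi(x)\,dx$ (Ferguson, 1973; Lijoi, Mena and Prünster, 2005a, 2005b, 2007). For the Dirichlet and generalized Dirichlet processes, $\pi(x)=x^{-1}\sum_{j=1}^me^{-jx}$ with $m$ fixed. For the generalized gamma process of index $b$, $\pi(x)=\pi_b(x)=b\,x^{-1-b}e^{-x}/\Gamma(1-b)$, and $b=1/2$ is the inverse Gaussian case. For the Poisson–Dirichlet process with discount $b$, the intensity is $\Gamma_a\pi_b(x)\,dx$ conditionally on $\Gamma_a\sim\mathrm{Gamma}(a/b,1)$ (Pitman and Yor, 1997, Proposition 21).

In each case, for $k=1,2$, the sum $\sum_iJ_i^k$ has mean $am_k$, with $m_k>0$ fixed, and variance $O(a)$. Also $\mathbb E\sum_iJ_i^2e^{J_i/2}=O(a)$, and $\mathbb Ee^{-uT}=e^{-a\psi(u)}$ for a fixed $\psi$ with $\psi'(0)=m_1$. By Chernoff's bound, $\mathbb P(T<am_1/2)\le e^{-ca}$. Since $s\le1$,
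$$\mathbb E\Big|as^2-\frac{m_2}{m_1^2}\Big|\le C\,\mathbb E\Big|\frac1a\sum_iJ_i^2-m_2\Big|+C\,\mathbb E\Big|\frac Ta-m_1\Big|+Cae^{-ca}=O(a^{-1/2}).$$
Hence $\sigma_a^2\asymp1/a$ and $\lambda_a-1=O_{\mathbb P}(a^{-1/2})$. By (2.2), $\tau(J)=O_{\mathbb P}(1)$, so $\rho_a=\rho(J)=O_{\mathbb P}(a^{-1/2})$. Now apply Theorems 4.2 and 4.3. ∎

**Remark 4.5.** The second condition in (4.1) can decide the rate. Take a Dirichlet process whose concentration parameter is $a(1+\eta_a)$ or $a(1-\eta_a)$ with equal probabilities, where $\eta_a\to0$. The preceding proof gives $\rho_a=O_{\mathbb P}(a^{-1/2})$ and $|\lambda_a-1|=|\eta_a|/2+O_{\mathbb P}(\eta_a^2+a^{-1/2})$. The best rate is therefore $\log a/\sqrt a+\eta_a^2$.

### 4.2 Iid stick-breaking weights

Let $P_a\sim\mathrm{DPG}(g_a,H)$, let $v$ have law $g_a$, and put $\mu=\mathbb Ev$. We often drop the index $a$. Summing a geometric series gives
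$$\sigma^2=\frac{\mathbb Ev^2}{\mathbb E(2v-v^2)},\qquad\text{so that}\qquad\mu\sigma^2\le\mathbb Ev^2\le2\mu\sigma^2.\tag{4.2}$$
For a rate $r$ and $K\ge1$, define
$$t=\frac{\sigma r}{\log(1/r)},\qquad F_K(x)=\frac{x^2}{\sigma^2}\big(e^{x/(Kt)}-1\big),\qquad\nu(dx)=\frac{\mathbb P(v>x)}{\mu x}\,dx\quad(x>0).$$

**Theorem 4.6.** *For $P_a\sim\mathrm{DPG}(g_a,H)$, a rate $r$ is attainable if and only if*
$$\lim_{K\to\infty}\limsup_{a\to\infty}\int\min(1,F_K)\,d\nu=0\tag{4.3}$$
*and*
$$\mathbb E\big[v^2;\ v>\sigma\sqrt r\,\big]=O\big(\sqrt r\;\mathbb Ev^2\big).\tag{4.4}$$

Two observations help in applying the theorem. Since $F_K(x)/x$ is increasing,
$$\int F_K\,d\nu\le\mathbb EF_K(v)/\mu.\tag{4.5}$$
For large $a$ we have $F_K(3K\sigma r)\ge1$, while $\nu[y,2y]\ge(\log2)\,\mathbb P(v>2y)/\mu$ for all $y>0$. Thus every attainable rate satisfies
$$\lim_{K\to\infty}\limsup_{a\to\infty}\mathbb P(v>K\sigma r)/\mu=0.\tag{4.6}$$

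**Corollary 4.7.** *Suppose that $\sigma\to0$ and $\mathbb E[v^2e^{cv/\sigma^2}]\le C\,\mathbb Ev^2$. Then the best rate is $\sigma\log(1/\sigma)$. This applies to $g_a=\mathrm{Beta}(\alpha_a,a)$ with $\alpha_a/a\to0$, in which case $\sigma^2\sim(1+\alpha_a)/(2a)$.*

*Proof.* Take $r=\sigma\log(1/\sigma)$, so that $t\ge\sigma^2$ for large $a$. By (2.2) and (4.2), the right side of (4.5) is at most $C/K$ for large $K$. The left side of (4.4) is at most $Ce^{-c/\sqrt r}\,\mathbb Ev^2$. So $r$ is attainable, and Theorem 4.3 shows that it is best.

For $\mathrm{Beta}(\alpha,a)$ we have $\sigma^2=(\alpha+1)/(\alpha+2a+1)$. Weighting this law by $v^2$ gives $\mathrm{Beta}(\alpha+2,a)$, whose moments are at most those of $\mathrm{Gamma}(\alpha+2,1)/a$. Hence
$$\mathbb E[v^2e^{\theta av}]\le(1-\theta)^{-(\alpha+2)}\,\mathbb Ev^2\le2\,\mathbb Ev^2\qquad\text{for }\theta=\frac1{2(\alpha+2)} .$$
Since $\theta a\asymp\sigma^{-2}$, the hypothesis holds. ∎

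Theorem 4.4 of Hu and Zhang (2020) has two hypotheses. The first is that $\mathbb Ev^{p+1}/\mathbb Ev^p\to0$ for every integer $p\ge0$. The expression in the second is a product of ratios
$$L_p=\frac{(\mathbb Ev)^{p/2-1}\,\mathbb Ev^p}{(\mathbb Ev^2)^{p/2}},$$
so that hypothesis says that $L_p\to0$ for every integer $p\ge3$.

**Corollary 4.8.** *If $L_p\to0$ for one real $p>2$, then $L_p^{1/p}$ is attainable.*

*Proof.* Take $r=L_p^{1/p}$. By (4.2), $\int x^2d\nu\le\sigma^2$ and $\int x^pd\nu=\mathbb Ev^p/(p\mu)\le C\sigma^pr^p$. Split the integral in (4.3) into three parts.

- The range $x\le t$ contributes at most $e^{1/K}-1$.
- On $t<x\le K\sigma r$ we have $F_K(x)\le x^2/(\sigma^2r)$. This range contributes at most $C\sigma^{p-2}r^{p-1}t^{2-p}=Cr\log^{p-2}(1/r)$, which tends to zero.
- The range $x>K\sigma r$ contributes at most $CK^{-p}$.

This proves (4.3). The left side of (4.4) is at most $\mathbb Ev^p/(\sigma\sqrt r)^{p-2}\le Cr^{p/2+1}\,\mathbb Ev^2$. ∎

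For scale families with heavier tails, the best rate is a quantile of the tail.

**Corollary 4.9.** *Let $v=Y/(a+Y)$, where $Y>0$ has a fixed law with $\mathbb P(Y>y)=e^{-G(y)}>0$. Suppose that, for some $q>2$ and all large $y$, the function $G(y)/y$ is nonincreasing and $G(y)-q\log y$ is nondecreasing. Then the best rate is $u_a/\sqrt a$, where $G(u_a)=\log a$. In particular:*

| Law of $Y$ | Best rate |
|---|---|
| $\mathbb P(Y>y)=e^{-y^\gamma}$, $0<\gamma\le1$ | $(\log a)^{1/\gamma}/\sqrt a$ |
| $\log Y$ standard normal (logit-normal $v$) | $e^{\sqrt{2\log a}}/\sqrt a$ |
| $\mathbb P(Y>y)=y^{-\alpha}$ for $y\ge1$, with $\alpha>2$ | $a^{1/\alpha-1/2}$ |

*Proof.* For large $y$ the function $G$ is continuous and strictly increasing, and $c\log a\le u_a\le Ca^{1/q}$. We have $\mu\asymp\sigma^2\asymp1/a$. Since $\mathbb P(v>u_a/(a+u_a))=1/a$, condition (4.6) shows that every attainable rate is at least of order $u_a/\sqrt a$.

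Now take $r=u_a/\sqrt a$, so that $1/t\le Ca\log a/u_a$. Use $v\le Y/a$ and substitute $x=y/a$ in (4.3). Fix $M\ge1$. The range $y>Mu_a$ contributes at most
$$Ca\int_{Mu_a}^\infty e^{-G(y)}\frac{dy}y\le CM^{-q}.$$
For $y\le Mu_a$, the monotonicity of $G(y)/y$ and of $G$ gives $y\log a/u_a\le CM(1+G(y))$. This range therefore contributes at most
$$C\int_0^\infty y\,\big(e^{CM(1+G(y))/K}-1\big)e^{-G(y)}\,dy .$$
As $q>2$, this tends to zero when $K\to\infty$, by dominated convergence. The constants do not depend on $M$, and letting $M\to\infty$ gives (4.3).

Finally, $a\sigma\sqrt r\ge u_a$ for large $a$. The left side of (4.4) is then at most $a^{-2}\,\mathbb E[Y^2;Y>u_a]\le Ca^{-3}u_a^2\le Cr^2\,\mathbb Ev^2$. ∎

The last corollary describes what the hypotheses of Hu and Zhang allow.

**Corollary 4.10.** *Let $r_a\to0$ with $r_a\ge\log a/\sqrt a$. There are densities $g_a$ that satisfy both hypotheses of Theorem 4.4 of Hu and Zhang (2020), with $\sigma_a^2\sim1/(3a)$, for which the best rate is $r_a$. If $r_a=a^{-1/2+o(1)}$, then in addition $\mathbb Ev^p\sim a^{-p}/(p+1)$ for every integer $p\ge1$, so that their Assumption 4.1 holds.*

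*Proof.* For large $a$, let $v$ be uniform on $(0,1/a)$ with probability $1-1/a$, and uniform on $(0,r/\sqrt a)$ with probability $1/a$. Then
$$(p+1)\,\mathbb Ev^p=(1-1/a)\,a^{-p}+r^pa^{-p/2-1}.$$
This gives $\mu\sim1/(2a)$, $\sigma^2\sim1/(3a)$ and the last assertion. For $p>2$ it gives $L_p\asymp a^{1-p/2}+r^p\to0$. Also $\mathbb Ev^{p+1}/\mathbb Ev^p\le r/\sqrt a\to0$.

Since $\mathbb P(v>r/(2\sqrt a))\ge1/(2a)$, condition (4.6) shows that every attainable rate is at least of order $r$. For the rate $r$ itself we have $1/t\le Ca$, and
$$\mathbb EF_K(v)/\mu\le CaF_K(1/a)+CF_K(r/\sqrt a)\le C(e^{C/K}-1)+Cr^{2-C/K}.$$
So (4.3) follows from (4.5). The left side of (4.4) is zero for large $a$. ∎

If $r_a\ge a^{1/p-1/2}$ in this example, then $L_p^{1/p}\asymp r_a$. Hence the exponent in Corollary 4.8 is sharp for every $p>2$.

## 5. Concluding remarks

The upper bounds are proved only on the line. On $\mathbb R^d$, with the supremum taken over lower quadrants, Theorem 4.3 and the necessity parts of Theorems 4.2 and 4.6 remain valid if one coordinate marginal of $H$ is nonatomic. It suffices to project on that coordinate. We do not claim that these conditions are sufficient for $d\ge2$.

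For random weights our rates are rates in probability. The square in (4.1) is specific to this setting, since every coupling of two bridges has $\mathbb E\|\lambda B-B'\|\ge|\lambda-1|\,\mathbb E\|B\|$. We have not determined the order of the smallest expected distance for arbitrary random weights.

## 6. Supplemental appendix

We use two classical inequalities.

- *Berry–Esseen.* A sum of independent centered variables $Y_i$ with total variance $V$ is within Kolmogorov distance $CV^{-3/2}\sum_i\mathbb E|Y_i|^3$ of $N(0,V)$. This extends to convergent series by taking limits.
- *Mallows (1968).* A multinomial vector $(N_k)$ satisfies $\mathbb P(N_k\le x_k\text{ for all }k)\le\prod_k\mathbb P(N_k\le x_k)$.

### 6.1 Proof of Proposition 3.1

We follow the usual route from a moderate deviation estimate to a quantile inequality; see Mason and Zhou (2012). Assume $V=1$. Then $\kappa\le1$, and $\sum_ib_i^3\le\kappa$ by Cauchy–Schwarz.

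The variable $\Phi(Z)$ is uniform by construction. By symmetry it suffices to consider an outcome with $S=x\ge0$. For such an outcome,
$$1-F(x)\le\bar\Phi(Z)\le1-F(x-).\tag{6.1}$$
Hoeffding's inequality gives $\varphi(|Z|+1)\le\bar\Phi(Z)\le e^{-x^2/2}$. Hence $x\le|Z|+3$, which is the first assertion.

Let $c_0$ be a small absolute constant. If $\kappa(1+x)>c_0$, then $\kappa(4+|Z|)>c_0$, and
$$|x-Z|\le2|Z|+3\le C\kappa(1+Z^2).$$
Assume from now on that $\kappa(1+x)\le c_0$.

Let $\psi(\theta)=\sum_i\log\cosh(\theta b_i)$. Since $0\le1-\cosh^{-2}y\le y^2$, for $\theta\ge0$ we have
$$0\le1-\psi''(\theta)\le\theta^2\kappa^2,\qquad0\le\theta-\psi'(\theta)\le\frac{\theta^3\kappa^2}3,\qquad0\le\frac{\theta^2}2-\psi(\theta)\le\frac{\theta^4\kappa^2}{12}.$$
So there is $\theta\in[x,2x]$ with $\psi'(\theta)=x$. Put $\beta=\psi''(\theta)^{1/2}$. Then $1/2\le\beta\le1$, and
$$\theta\beta=x+O(x^3\kappa^2),\qquad\psi(\theta)-\theta x=-x^2/2+O(x^4\kappa^2).$$

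Tilt the law of the signs by $e^{\theta S-\psi(\theta)}$. The signs remain independent, and $S$ now has mean $x$ and variance $\beta^2$. Its law is within Kolmogorov distance $C\kappa$ of $N(x,\beta^2)$. The function $y\mapsto e^{-\theta y}\mathbf 1\{y>0\}$ has total variation at most $2$. Therefore
$$1-F(x)=e^{\psi(\theta)-\theta x}\big(m(\theta\beta)+O(\kappa)\big),\qquad m(y)=e^{y^2/2}\bar\Phi(y),$$
and the same holds for $1-F(x-)$. On $[0,\infty)$ we have $m(y)\asymp1/(1+y)$, and $(\log m)'$ is bounded. With (6.1), and $c_0$ small enough, this gives
$$|\log\bar\Phi(Z)-\log\bar\Phi(x)|\le C\kappa(1+x)^3.\tag{6.2}$$

Also $\bar\Phi(Z)\le1-F(0-)\le1/2+C\kappa$, so $Z\ge-1$. The function $\varphi/\bar\Phi$ is increasing. On the upper half of the interval between $x$ and $Z$, it is at least its value at $(x-1)/2$, which is at least $c(1+x)$. The left side of (6.2) is thus at least $c(1+x)|x-Z|$. It follows that
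$$|x-Z|\le C\kappa(1+x)^2\le C\kappa(1+Z^2).\qquad∎$$

### 6.2 Proof of Proposition 3.2

Rescale $w$ so that $\tau=1$, and put $n=s^2=\rho^{-2}$. This number need not be an integer. We have
$$\sum_iw_i^2=n,\qquad\sum_iw_i^2e^{w_i}=2n.\tag{6.3}$$
Write $X=X_w$ and $J=\max(1,\lceil\log_2n\rceil)$. Since $J\le C\log(e+1/\rho)$, Markov's inequality reduces the proposition to the bound
$$\mathbb E\exp\big(c\|X-\sqrt nB\|\big)\le e^{CJ}.\tag{6.4}$$

**Step 1: Active indices.** Call $i$ *light* if $w_i\le9$. For an integer $k\ge9$, *class $k$* consists of the indices with $k<w_i\le k+1$. By (6.3) it has at most $ne^{-k}$ members.

For a dyadic interval $I$, let $N_k(I)$ be the number of members of class $k$ with $U_i\in I$. Say that class $k$ is *crowded* in $I$ if
$$N_k(I)>n|I|e^{-k/2}.$$
No class is crowded in $(0,1]$. The *active set* $A_I$ consists of the indices $i$ with $U_i\in I$ that are light, or whose class is crowded in no dyadic interval containing $I$, including $I$ itself. With $V_I=\sum_{i\in A_I}w_i^2$, we have
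$$\sum_{i\in A_I}w_i^4\le81V_I+n|I|\sum_{k\ge9}(k+1)^4e^{-k/2}\le C_0\,(V_I+n|I|)\tag{6.5}$$
for an absolute constant $C_0$.

**Step 2: The bridge.** Let $\varepsilon_{i,j}=1$ if $U_i$ lies in the left half of its dyadic interval of level $j$, and $\varepsilon_{i,j}=-1$ otherwise. Let $(\zeta_I)$ be iid uniform variables, independent of $(U_i)$. For $I$ of level $j<J$, put
$$S_I=\sum_{i\in A_I}w_i\varepsilon_{i,j}.$$
Define $Z_I$ from $S_I$ and $\zeta_I$ as in Proposition 3.1, with the weights $(w_i)_{i\in A_I}$. If $V_I=0$, or if $I$ has level at least $J$, put $Z_I=\Phi^{-1}(\zeta_I)$.

Let $\mathcal F_j$ be generated by the signs and the $\zeta_I$ of levels below $j$. The active sets of level $j$ are disjoint and $\mathcal F_j$-measurable. The signs of level $j$ are iid and independent of $\mathcal F_j$. Given $\mathcal F_j$, the $Z_I$ of level $j$ are therefore iid standard normal. They are also $\mathcal F_{j+1}$-measurable. So all the $Z_I$ are iid, and (2.4) defines a bridge $B$. The construction is jointly measurable in $w$, $(U_i)$ and $(\zeta_I)$.

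**Step 3: The error at a grid point.** Fix a chain $I_0\supset I_1\supset\dots\supset I_J$, with $I_j$ of level $j$, and let $t$ be the right endpoint of $I_J$. Write $A_j,V_j,S_j,Z_j$ for the quantities attached to $I_j$, and put $n_j=n2^{-j}$. Define
$$D_j=\{i\in A_{j-1}:\ U_i\in I_j,\ i\notin A_j\},\qquad D=\sum_{j=1}^J\sum_{i\in D_j}w_i .$$
Thus $D$ is the total weight withdrawn along the chain.

Let $f_i(u)=\mathbf 1\{U_i\le u\}-u$, and let $\Pi_j$ denote linear interpolation on the grid of level $j$. Then $\Pi_0f_i=0$, $\Pi_Jf_i(t)=f_i(t)$ and $\|f_i-\Pi_jf_i\|\le1$. Moreover,
$$(\Pi_{j+1}f_i-\Pi_jf_i)(t)=\tfrac12\,\varepsilon_{i,j}\,\mathbf 1\{U_i\in I_j\}\,\Lambda_{I_j}(t).$$
Multiply by $w_i$, and sum over $i$ and over $j<J$. The terms with $i\in A_j$ give $\frac12\sum_jS_j\Lambda_{I_j}(t)$. Every other nonzero term has $i\in D_l$ for a unique $l\le j$. For $i\in D_l$, the terms with $j\ge l$ telescope to $w_i(f_i-\Pi_lf_i)(t)$. Hence
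$$|X(t)-\sqrt nB(t)|\le D+\sum_{j<J}|S_j-\sqrt{n_j}\,Z_j|.\tag{6.6}$$
Each withdrawn weight is charged only once, however many levels remain.

Put $y_j=\sqrt{V_j+n_j}-\sqrt{2n_j}$, so that $|\sqrt{V_j}-\sqrt{n_j}|\le3|y_j|$. We claim that
$$|S_j-\sqrt{n_j}\,Z_j|\le C(1+Z_j^2+y_j^2).\tag{6.7}$$
If $V_j\ge n_j/4$, then (6.5) gives $\kappa^2\le5C_0$ in Proposition 3.1. The left side of (6.7) is then at most $C(1+Z_j^2)+3|y_jZ_j|$. If $V_j<n_j/4$, then $\sqrt{n_j}\le6|y_j|$. The first inequality of Proposition 3.1 then bounds the left side by $C|y_j|(1+|Z_j|)$. This proves (6.7).

**Step 4: The variances.** We have $V_{j+1}=V_j/2+\xi_j-d_j$, where
$$\xi_j=\pm\tfrac12\sum_{i\in A_j}w_i^2\varepsilon_{i,j},\qquad d_j=\sum_{i\in D_{j+1}}w_i^2,$$
and the sign is determined by the chain. It follows that
$$\Big|y_{j+1}-\frac{y_j}{\sqrt2}\Big|\le\frac{\sqrt2\,|\xi_j-d_j|}{\sqrt{V_j+n_j}}.\tag{6.8}$$
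The set $D_{j+1}$ is contained in $A_j$ and has no light index. By Cauchy–Schwarz and (6.5),
$$d_j^2\le\sum_{i\in D_{j+1}}w_i^3\sum_{i\in D_{j+1}}w_i\le C_0\,(V_j+n_j)\sum_{i\in D_{j+1}}w_i .$$
Put $\eta_j=\xi_j/\sqrt{V_j+n_j}$. Since $y_0=0$ and $1/\sqrt2<1$, Minkowski's inequality applied to (6.8) gives
$$\sum_{j\le J}y_j^2\le C\Big(\sum_{j<J}\eta_j^2+D\Big).$$
Together with (6.6) and (6.7), this yields
$$|X(t)-\sqrt nB(t)|\le C\Big(J+\sum_{j<J}Z_j^2+\sum_{j<J}\eta_j^2+D\Big).\tag{6.9}$$

**Step 5: Exponential moments.** First, $\mathbb E\exp(\sum_{j<J}Z_j^2/4)=2^{J/2}$.

Next, (6.5) gives $\mathbb E[e^{u\eta_j}\mid\mathcal F_j]\le e^{C_0u^2/8}$ for all real $u$. Integrating $u$ against $N(0,2/C_0)$ gives $\mathbb E[e^{\eta_j^2/C_0}\mid\mathcal F_j]\le\sqrt2$. As $\eta_j$ is $\mathcal F_{j+1}$-measurable,
$$\mathbb E\exp\Big(\sum_{j<J}\eta_j^2/C_0\Big)\le2^{J/2}.$$

Finally, class $k$ contributes to $D$ only at the first $j$ for which it is crowded in $I_j$. Its contribution is then at most $(k+1)N_k(I_j)$. For an integer $l>n_je^{-k/2}$,
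$$\mathbb P(N_k(I_j)=l)\le\big(e\,n_je^{-k}/l\big)^l\le e^{l(1-k/2)}.$$
For $k\ge9$ we have $(k+1)/8+1-k/2\le-k/4$. Therefore
$$\mathbb E\big[e^{(k+1)N_k(I_j)/8};\ \text{class }k\text{ is crowded in }I_j\big]\le\sum_{l\ge1}e^{-lk/4}\le2e^{-k/4}.$$
The contributions of different classes are independent, so
$$\mathbb Ee^{D/8}\le\prod_{k\ge9}\big(1+2Je^{-k/4}\big)\le e^{CJ}.$$
By (6.9) and Hölder's inequality,
$$\mathbb E\exp\big(c|X(t)-\sqrt nB(t)|\big)\le e^{CJ}\tag{6.10}$$
at every grid point $t$ of level $J$. At $t=0$ the error vanishes.

**Step 6: Between grid points.** Let $h=2^{-J}$, so that $h\le1/2$ and $nh\le1$. For a grid point $t<1$, the variable $\sup_{u\le h}|X(t+u)-X(t)|$ has the law of $\sup_{u\le h}|X(u)|$. For $|\theta|\le1$, (6.3) gives
$$\log\mathbb Ee^{\theta X(h)}\le h\sum_i\big(e^{\theta w_i}-1-\theta w_i\big)\le\frac h2\sum_iw_i^2e^{w_i}\le1 .$$
The process $M(u)=X(u)/(1-u)$ is a martingale. Doob's $L^2$ inequality for $e^{|M|/4}$ gives
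$$\mathbb E\exp\Big(\tfrac12\sup_{u\le h}|X(u)|\Big)\le4\,\mathbb Ee^{|M(h)|/2}\le8e .$$
The same argument applies to $\sqrt nB$. Combine these bounds with (6.10) by Hölder's inequality, and sum over the $2^J$ intervals of level $J$. This proves (6.4). ∎

### 6.3 Proof of Proposition 3.3

The path $X_w$ has a jump of size $w_{\max}$. Together with (2.1), this gives (i).

For (ii), rescale so that $\tau=1$, and put $n=s^2=\rho^{-2}$ and $\gamma=10^{-3}$. It suffices to show that
$$\inf_{f\in\mathcal K_L}\|X_w-\sqrt nf\|\ge\frac\gamma8\log n\tag{6.11}$$
with probability tending to one as $n\to\infty$, uniformly in $w$.

**Step 1: A level exceeded by many weights.** We claim that some $u\ge1/4$ satisfies
$$\#\{i:w_i>u\}\ge ne^{-10u}.$$
If not, group the weights above $1/4$ into the intervals $(u_k,2u_k]$, where $u_k=2^{k-2}$ and $k\ge0$. This gives the contradiction
$$n=\sum_iw_i^2(e^{w_i}-1)\le(e^{1/4}-1)\,n+n\sum_{k\ge0}4u_k^2e^{-8u_k}<\frac n2 .$$

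If $u\ge\gamma\log n$, then (6.11) follows from (i). Assume that $u<\gamma\log n$. Select $M=\lceil ne^{-10u}\rceil$ indices with $w_i>u$. Put $l=\lceil\gamma\log n/u\rceil$, and choose $h=2^{-j}$ with
$$\tfrac12\gamma^3\log n<nh\le\gamma^3\log n .$$
Then $l\le2\gamma\log n/u\le8\gamma\log n$ and $M\ge n^{1-10\gamma}$. For large $n$ we have $l\le M\le n$, $h\le1/2$ and $L\le j\le2\log n$.

**Step 2: An interval with many selected points.** Let $p$ be the probability that a given interval of level $j$ contains at least $l$ of the selected $U_i$. Then
$$p\ge\binom Mlh^l(1-h)^M\ge(Mh/l)^l\,e^{-2nh},\qquad Mh/l\ge\gamma^2e^{-10u}/16 .$$
It follows that
$$-\log p\le\big(20\gamma+8\gamma\log(16/\gamma^2)+2\gamma^3\big)\log n\le\tfrac12\log n .$$
By Mallows' inequality, the probability that no interval of level $j$ contains at least $l$ selected points is at most
$$(1-p)^{1/h}\le\exp(-\sqrt n/\log n).$$
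Outside this event, let $I$ be the leftmost such interval.

**Step 3: Comparison of increments.** The selected weights satisfy $w_i\le4w_i^2$. Their contribution to $X_w(I)$ is therefore at least
$$lu-4nh\ge(\gamma-4\gamma^3)\log n .$$
The interval $I$ depends only on the selected points. Given these points, the contribution of the other indices is centered and has variance at most $nh\le\log n$. By Chebyshev's inequality it is at least $-(\gamma/4)\log n$, except with probability at most $16/(\gamma^2\log n)$.

On the other hand, every $f\in\mathcal K_L$ satisfies
$$\sqrt n\,|f(I)|\le4\sqrt{jnh}\le4\sqrt2\,\gamma^{3/2}\log n\le\frac\gamma4\log n .$$
So, with probability tending to one, $X_w(I)-\sqrt nf(I)\ge(\gamma/4)\log n$ for all $f\in\mathcal K_L$. An increment is at most twice the supremum norm, and (6.11) follows. ∎

### 6.4 Proof of Proposition 3.4

We may assume that $\eta=|\lambda-1|>0$. For $x\ge0$, define
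$$T_x(z)=z+(\lambda-1)\max(-x,\min(z,x)),$$
so that $|T_x(z)-z|\le\eta x$.

Let $Z$ be standard normal. The densities of $T_x(Z)$ and $\lambda Z$ agree on $(-\lambda x,\lambda x)$. At $\pm(\lambda x+y)$, with $y>0$, they equal $\varphi(x+y)$ and $\lambda^{-1}\varphi(x+y/\lambda)$ respectively. For $\lambda\in[1/2,2]$,
$$\Big|\frac\partial{\partial\lambda}\sqrt{\lambda^{-1}\varphi(x+y/\lambda)}\Big|\le C\big(1+y(x+y)\big)\sqrt{\varphi(x+y/2)}.$$
The squared Hellinger distance between the two laws is therefore at most
$$C\eta^2\int_0^\infty\big(1+y(x+y)\big)^2\varphi(x+y/2)\,dy\le C\eta^2e^{-x^2/4}.\tag{6.12}$$

Fix $\delta>0$. Let $j_0$ be the largest integer, possibly negative, with $2^{j_0}\eta^2\le\delta$. Put $x_j=2\max(j-j_0,0)$. Let $B'$ be a bridge with coefficients $Z_I$ in (2.4). Let $\widetilde B$ be the series obtained by replacing each $Z_I$ of level $j$ by $T_{x_j}(Z_I)$. Tents of the same level have disjoint interiors, so
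$$\|\widetilde B-B'\|\le\sum_{j>j_0}2^{-j/2}\eta\,(j-j_0)\le C\eta\,2^{-j_0/2}\le C\eta^2/\sqrt\delta .$$

Squared Hellinger distance is subadditive over products. By (6.12), its value for the coefficient sequences of $\widetilde B$ and of $\lambda$ times a bridge is at most
$$C\eta^2\sum_{j\ge0}2^je^{-x_j^2/4}\le C\delta .$$
The total variation distance is then at most $C\sqrt\delta$. A maximal coupling provides a bridge $B$ with $\mathbb P(\lambda B\ne\widetilde B)\le C\sqrt\delta$. Choosing $\sqrt\delta=\epsilon/C$ finishes the proof. ∎

### 6.5 Proof of Theorem 4.2

**Sufficiency.** Assume (4.1). Apply Proposition 3.2 conditionally on $w$. This gives a bridge $B$, independent of $w$, with $\|X_w/s-B\|=O_{\mathbb P}(r_a)$. Since $\lambda_a\to1$ in probability,
$$\|X_w/\sigma_a-\lambda_aB\|=O_{\mathbb P}(r_a).$$
Put $\lambda'=r_a\lfloor\lambda_a/r_a\rfloor$, which takes countably many values. Then $\|\lambda_aB-\lambda'B\|=O_{\mathbb P}(r_a)$ and $(\lambda'-1)^2=O_{\mathbb P}(r_a)$.

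The coupling in Proposition 3.4 depends on $\epsilon$, whereas Definition 2.2 asks for one coupling at all probability levels. We first remove this dependence. Fix $\lambda\in[1/2,2]$ with $\lambda\ne1$, and put
$$d(f,f')=\|\lambda f-f'\|/(\lambda-1)^2 .$$
We shall construct a coupling of two bridges such that
$$\mathbb E\sqrt{d(B,B')}\le C.\tag{6.13}$$

Use the notation of Section 6.4. For $k\ge0$, let $\widetilde B_k$ be the series $\widetilde B$ built from $B'$ with $\delta=4^{-k}$, and let $\pi_k$ be its law. Let $\pi$ be the law of $\lambda B'$. Since $x_j\to\infty$ as $k\to\infty$ and $|T_x(z)-z|\le\eta|z|$, dominated convergence over the levels shows that $\|\widetilde B_k-\lambda B'\|\to0$ almost surely and in mean. Section 6.4 gives
$$d_{\mathrm{TV}}(\pi_k,\pi)\le C2^{-k},\qquad\|\widetilde B_k-B'\|\le C2^k\eta^2.$$

Consider the metric $\varrho(f,f')=(\|f-f'\|/\eta^2)^{1/2}$ on $C[0,1]$, and its Wasserstein distance $W$ of order one. Let $\Psi$ be $1$-Lipschitz for $\varrho$. We bound $\mathbb E\Psi(\widetilde B_{k+1})-\mathbb E\Psi(\widetilde B_k)$ by a coupling that moves the path only with small probability.

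The pair $(\widetilde B_k,\widetilde B_{k+1})$ gives a Markov kernel $\mathsf K$ with $\pi_k\mathsf K=\pi_{k+1}$, whose steps have norm at most $C2^k\eta^2$. Put
$$\alpha=\pi_k\wedge\pi_{k+1},\qquad\alpha_+=\pi_k-\alpha,\qquad\alpha_-=\pi_{k+1}-\alpha .$$
The measures $\alpha_\pm$ have a common mass $p_k\le C2^{-k}$. Start a particle from the finite measure $\alpha_+$ and move it by $\mathsf K$. After each step, let it continue with probability $q=d\alpha/d\pi_{k+1}$, evaluated at its current position, and otherwise stop it.

Let $\beta_m$ be the distribution of the starting point of step $m$, so that $\beta_1=\alpha_+$ and $\beta_{m+1}=q\cdot(\beta_m\mathsf K)$. By induction, $\sum_{m\le M}\beta_m\le\pi_k$ for every $M$, because $\alpha_++q\cdot\pi_{k+1}=\pi_k$. Thus the number $N$ of steps has integral at most one, and the particle stops almost everywhere. Its final distribution is
$$(1-q)\cdot\sum_m\beta_m\mathsf K\le\alpha_- .$$
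Both sides have mass $p_k$, so they are equal. Leaving $\alpha$ in place, we obtain a coupling of $\pi_k$ and $\pi_{k+1}$. By Cauchy–Schwarz, the integral of $\sqrt N$ is at most $\sqrt{p_k}$. Hence
$$W(\pi_k,\pi_{k+1})\le C2^{k/2}\sqrt{p_k}\le C .$$

This bound is not summable in $k$, but the construction gives more. Under the coupling just built, the path moves with probability at most $C2^{-k}$, and its mean displacement is at most $C2^k\eta^2$. Glue these couplings, together with that of $(B',\widetilde B_0)$, into a sequence $B',Y_0,Y_1,\dots$ with $Y_k\sim\pi_k$. By Borel–Cantelli the sequence $Y_k$ is eventually constant. Its limit has law $\pi$, and we call it $\lambda B$. For every $k\ge0$ and $x>0$,
$$\mathbb P\big(\|\lambda B-B'\|>x\eta^2\big)\le\sum_{m\ge k}C2^{-m}+\frac{\mathbb E\|Y_k-B'\|}{x\eta^2}\le C2^{-k}+\frac{C2^k}x .$$
Taking $2^k\asymp\sqrt x$ gives the weak form of (6.13), which is all that we need and all that we prove:
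$$\mathbb P\big(\|\lambda B-B'\|>x(\lambda-1)^2\big)\le C/\sqrt x,\qquad x\ge1.\tag{6.14}$$
For $\lambda=1$ take $B'=B$.

Return to the random $\lambda'$. Given $w$ and $B$, draw $B'$ from its conditional law in the coupling (6.14) with $\lambda=\lambda'$. If $\lambda'\notin[1/2,2]$, put $B'=B$. Since $B$ is a bridge given $w$, so is $B'$. By (6.14), $\|\lambda'B-B'\|=O_{\mathbb P}(r_a)$. Hence $\|X_w/\sigma_a-B'\|=O_{\mathbb P}(r_a)$.

**Necessity.** Let $r_a$ be any rate, take any couplings, and put $E_a=\{\Delta_a\le r_a\}$. We prove that
$$(\lambda_a-1)\mathbf 1_{E_a}=O_{\mathbb P}(\sqrt{r_a}),\qquad\mathbb P\big(E_a\cap\{\Delta_a<c_1\ell(\rho_a)/2\}\big)\to0.\tag{6.15}$$
If $r_a$ is attainable, applying (6.15) to $Kr_a$ with $K$ large gives (4.1).

Divide $(0,1]$ into $m=\lceil1/r_a\rceil$ equal cells. Let $[f]$ be the Euclidean norm of the vector of increments of $f$ over these cells. This is a seminorm, and $[f]\le2\sqrt m\,\|f\|$. Since $m[B]^2$ is chi-squared with $m-1$ degrees of freedom, $[B]=1+O_{\mathbb P}(\sqrt{r_a})$. Also,
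$$[X_w]^2=\Big(1-\frac1m\Big)s^2+2\sum_{i<l}w_iw_l\Big(\mathbf 1\{U_i,U_l\text{ lie in the same cell}\}-\frac1m\Big).$$
Given $w$, the terms of the sum are centered and uncorrelated. The conditional variance of $[X_w]^2$ is thus at most $2s^4/m$, and $[X_w/s]=1+O_{\mathbb P}(\sqrt{r_a})$. On $E_a$,
$$\big|\lambda_a[X_w/s]-[B]\big|\le2\sqrt m\,r_a\le C\sqrt{r_a}.$$
The first part of (6.15) follows. In particular, $\mathbb P(E_a\cap\{\lambda_a<1/2\})\to0$.

Fix $\epsilon>0$. Choose $L$ so that the probability in (3.1) is at least $1-\epsilon$. On $E_a\cap\{\lambda_a\ge1/2\}$,
$$\|X_w/s-B/\lambda_a\|=\Delta_a/\lambda_a\le2\Delta_a .$$
On this event, Proposition 3.3(i) gives $\rho_a\le6r_a$, which is at most $\rho_0(L,\epsilon)$ for large $a$. Moreover $B/\lambda_a\in\mathcal K_L$ there, except on an event of probability at most $\epsilon$. Proposition 3.3(ii), applied conditionally on $w$, gives
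$$\mathbb P\Big(\rho_a\le\rho_0,\ \inf_{f\in\mathcal K_L}\|X_w/s-f\|<c_1\ell(\rho_a)\Big)\le\epsilon .$$
This last probability does not depend on the coupling. So the probability in (6.15) has upper limit at most $2\epsilon$, and $\epsilon$ is arbitrary. ∎

### 6.6 Proof of Theorem 4.3

Apply (6.15) with $r_a=c_1\ell(\sigma_a)/5$. Outside an event whose probability tends to zero, $E_a$ implies both $s\ge\sigma_a/2$ and $\Delta_a\ge c_1\ell(\rho_a)/2$. By (2.3), these two inequalities give
$$\Delta_a\ge c_1\ell(\sigma_a/2)/2\ge c_1\ell(\sigma_a)/4>r_a,$$
which is impossible on $E_a$. Hence $\mathbb P(E_a)\to0$. ∎

### 6.7 Proof of Theorem 4.6

Write $f_K=\min(1,F_K)$ and $h_K(z)=\mathbb Ef_K(vz)$. Both functions are nondecreasing, and
$$\int f_K\,d\nu=\frac1\mu\int_0^1h_K(z)\frac{dz}z .$$
We shall pass through the condition
$$\lim_{K\to\infty}\limsup_{a\to\infty}\mathbb P\Big(\sum_iF_K(w_i)>\epsilon\Big)=0\qquad\text{for every }\epsilon>0.\tag{6.16}$$

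**Step 1: If $\lambda_a\to1$ in probability, then (6.16) is equivalent to $\ell(\rho_a)=O_{\mathbb P}(r)$.**

For fixed $K$ we have $\ell(Kr/\log(1/r))\sim Kr$. So $\ell(\rho_a)=O_{\mathbb P}(r)$ is equivalent to $\tau=O_{\mathbb P}(t)$. If $\tau\le K_0t$ and $K\ge K_0$, then (2.2) gives $\sum_iF_K(w_i)\le\lambda_a^2K_0/K$. Conversely, $\sum_iF_K(w_i)\le\lambda_a^2$ implies $\tau\le Kt$.

**Step 2: (4.3) implies (6.16).**

Let $h\ge0$ be nondecreasing, and let $I_i$ be the interval $((1-\min(v_i,1/2))R_{i-1},\,R_{i-1}]$. These intervals are disjoint. We have $v_i\le2\int_{I_i}dz/z$, and $h(R_{i-1})\le h(2z)$ for $z\in I_i$. Since $v_i$ is independent of $R_{i-1}$,
$$\mathbb E\sum_ih(R_{i-1})=\frac1\mu\,\mathbb E\sum_iv_ih(R_{i-1})\le\frac2\mu\int_0^1h(2z)\frac{dz}z.\tag{6.17}$$
Take $h=h_K$ and use $f_K(2x)\le4f_{K/2}(x)$. This gives
$$\mathbb E\sum_if_K(w_i)\le8\int f_{K/2}\,d\nu .$$
For $\epsilon<1$, the event in (6.16) implies $\sum_if_K(w_i)>\epsilon$. Markov's inequality completes the step.

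**Step 3: An attainable rate satisfies (4.3).**

By Theorem 4.2 and Step 1, condition (6.16) holds. Since $w_{\max}\le2\sigma\Delta_a$, there is $K_0$ such that $\mathbb P(w_{\max}\le K_0\sigma r)\ge3/4$ for large $a$. Put $z_0=2K_0\sigma r$ and $W_K=\sum_if_K(w_i)$.

Let $N\le\infty$ be the first index at which the partial sums of $W_K$ exceed one. The event $\{N\ge i\}$ depends only on $v_1,\dots,v_{i-1}$. Therefore
$$\frac1\mu\,\mathbb E\sum_{i\le N}v_ih_K(R_{i-1})=\mathbb E\sum_{i\le N}f_K(w_i)\le\mathbb E\min(2,W_K).\tag{6.18}$$

For $K$ large and then $a$ large, the event $\{W_K\le1,\ w_{\max}\le z_0/2\}$ has probability at least $1/2$. On it, $N=\infty$. Also, every $i$ with $R_{i-1}>z_0$ has $v_i\le1/2$, and so $2v_i\ge\log(R_{i-1}/R_i)$. The intervals $(R_i,R_{i-1}]$ for these $i$ cover $(z_0,1]$. Thus, on this event,
$$\sum_iv_ih_K(R_{i-1})\ge\frac12\int_{z_0}^1h_K(z)\frac{dz}z .$$
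With (6.18), this gives
$$\frac1\mu\int_{z_0}^1h_K(z)\frac{dz}z\le4\,\mathbb E\min(2,W_K).$$
By (6.16), the right side tends to zero as $a\to\infty$ and then $K\to\infty$.

For $z\le z_0$ and $K\ge2K_0$ we have $vz/(Kt)\le\log(1/r)$. By (4.2), $h_K(z)\le2\mu z^2/r$. Hence
$$\frac1\mu\int_0^{z_0}h_K(z)\frac{dz}z\le\frac{z_0^2}r\le4K_0^2r\to0 .$$
This proves (4.3).

**Step 4: If (4.3) holds and $\sigma=O(\sqrt r)$, then, with $b=\sigma\sqrt r$,**
$$\lambda_a^2=1-\frac{\mathbb E[v^2;v>b]}{\mathbb Ev^2}+O_{\mathbb P}(\sqrt r).\tag{6.19}$$

For fixed $K$ and large $a$ we have $F_K(b/2)\ge1$. By Step 2, $\mathbb P(w_{\max}>b)\to0$. By (4.3),
$$\mu^{-1}\,\mathbb E\log_+(2v/b)=\nu(b/2,\infty)=O(1).$$
Apply (6.17) to $h(z)=\mathbb E[\min(v^2z^2,b^2);v>b]$. We get
$$\mathbb E\sum_i\min(w_i^2,b^2)\mathbf 1\{v_i>b\}\le\frac{2b^2}\mu\,\mathbb E\big[\tfrac12+\log(2v/b);\ v>b\big]=O(b^2).$$
So the indices with $v_i>b$ contribute $O_{\mathbb P}(\sigma^2r)$ to $s^2$.

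For the other indices, put $\beta=\mathbb E[v^2;v\le b]/\mathbb E(2v-v^2)$, which is at most $\sigma^2$. Since $\sum_iR_{i-1}^2(2v_i-v_i^2)=1$,
$$\sum_iw_i^2\mathbf 1\{v_i\le b\}-\beta=\sum_iR_{i-1}^2\big(v_i^2\mathbf 1\{v_i\le b\}-\beta(2v_i-v_i^2)\big).$$
The terms on the right are martingale differences, and $\sum_i\mathbb ER_{i-1}^4\le1/\mu$. The second moment of the sum is therefore at most
$$(2b^2+8\sigma^4)\,\mathbb Ev^2/\mu\le4\sigma^4r+16\sigma^6=O(\sigma^4r).$$
Dividing by $\sigma^2$ and using (4.2) gives (6.19).

**Step 5: Conclusion.**

Suppose that $r$ is attainable. Step 3 gives (4.3). Theorem 4.2 gives $\lambda_a^2=1+O_{\mathbb P}(\sqrt r)$ and, together with (2.3), $\sigma=O(r)$. Then (6.19) gives (4.4).

Conversely, assume (4.3) and (4.4). For large $a$,
$$\mu\sigma^2\le\mathbb Ev^2\le2\,\mathbb E[v^2;v\le b]\le2b\mu,$$
so $\sigma\le2\sqrt r$. By (6.19), $(\lambda_a-1)^2=O_{\mathbb P}(r)$. By Steps 1 and 2, $\ell(\rho_a)=O_{\mathbb P}(r)$. Theorem 4.2 shows that $r$ is attainable. ∎
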